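\documentclass{article}

\usepackage[a4paper, left=30mm, right=20mm, top=20mm, bottom=20mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{remark}{Remark}
\newtheorem*{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\us}{\underline{\sigma}}
\newcommand{\ut}{\underline{\tau}}
\newcommand{\upi}{\underline{\pi}}

\title{Consistent Solutions of Games with Uncertainty \\
\large Classification, and a characterization of the Extended Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
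This paper determines all solution concepts for finite games with a globally uncertain parameter that satisfy five axioms: existence, invariance, dominance, a sure-thing principle, and consistency in nested games. The axioms assume no preference ordering, continuity, or aversion to uncertainty. Their solutions form a single one-parameter family, in which every player minimizes the worst case of ``$\alpha$ times the best attainable utility, minus the utility obtained''. Maximin equilibrium is the member $\alpha=0$, and Konczer's Extended Equilibrium is the member $\alpha=1$. We then prove a converse of Konczer's ``No Fictional Faith'' theorem: the Extended Equilibrium is the only solution concept that satisfies the five axioms and never makes a player certain about a parameter that matters to her. Its subjective priors are recovered from behaviour, and none of the axioms can be omitted.
\end{abstract}

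\section{Introduction}

In this paper, the consistent ways of solving non-cooperative games with an uncertain parameter will be classified. Exactly one of them will turn out to be free of unjustified certainty.

The setting is that of Konczer \cite{Konczer}. Finitely many players face a parameter for which nobody has a probability distribution. In an Extended Equilibrium, each player best responds to a personal prior, and this prior maximizes her expected regret. The concept grew out of \cite{StatGames} and the statistical decision theory of Wald and Savage \cite{Wald,Savage}, and it is closely related to the minimax-regret equilibrium of Hyafil and Boutilier \cite{HB}. Konczer proves that it exists, and that an equilibrium prior is concentrated on one state only if the parameter is irrelevant to the player. The latter result is his ``No Fictional Faith'' theorem.

The definition rests on three modelling choices. The parameter is treated as if an adversary chose it, the adversary is paid in regret, and regret is computed after averaging over the actions of the other players. We show that all three follow from conditions that mention neither an adversary nor regret. Theorem~\ref{thm:classification} states that five consistency axioms leave exactly a one-parameter family $\E_\alpha$, $\alpha\in\R$, of minimax equilibrium concepts. Theorem~\ref{thm:main} states that, given these axioms, No Fictional Faith characterizes the Extended Equilibrium, including its priors.

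The closest earlier results treat the two extreme cases. With one player, minimax regret was characterized by Milnor, Hayashi and Stoye \cite{Milnor,Hayashi,Stoye}, using ordering or menu-independence conditions together with continuity and a preference for hedging. With one state, Nash equilibrium was characterized in \cite{PT,NPRV,BB}. Section~\ref{sec:relation} gives a fuller comparison.

The main new tool is the ``floor lemma'', which is proved by gluing many decision problems into one. A cycle argument for two-state problems then produces the number $\alpha$. To show that no equilibrium can be discarded, we follow the plan of Norde, Potters, Reijnierse and Vermeulen \cite{NPRV} and embed a given equilibrium in a larger game where it is unavoidable.

\section{An illustrating fictional story}
\label{sec:story}

The following story continues the tale of the two generals in \cite{Konczer} and motivates the axioms.

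\begin{example}[The handbook for generals]
A Defender and an Attacker each choose between an upper and a lower route. The Defender wins if the routes agree, or if the Attacker is caught by a storm on the upper route. Otherwise the Attacker wins. Nobody can put a probability on the storm.

After the war, a scholar sets out to write a handbook for all campaigns of this kind. She has no view on whether generals ought to be cautious or bold. She only wants her book to survive its reviewers.

Every campaign must have an entry. The advice must not depend on the names of the winds, on the unit in which victories are counted, or on whether useless manoeuvres are listed. A general who draws lots among the recommended plans must not be doing worse than some other plan in every possible weather. A plan recommended for ``sun or rain'', and also for ``rain or snow'', must be recommended for ``sun, rain or snow''. If some generals have already committed to their recommended plans, the advice to the rest must remain valid. Finally, when the weather matters, no general should be told to behave as though he knew it.

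How many different handbooks can she write?
\end{example}

We will see that there is exactly one.

\section{Definitions and notation}

\subsection{Games and decision problems}

\begin{definition}[Game with uncertainty \cite{Konczer}]
A game $G=\langle N,\underline{\A},\Theta,\underline{U}\rangle$ consists of players $1,\dots,N$, finite nonempty action sets $\A_i$, a finite nonempty set of states $\Theta$, and real utilities $U_i(\underline{a};\theta)$. The set of mixed strategy profiles is $\mathcal{S}=\prod_i\Delta(\A_i)$. Utilities are extended to mixed strategies by taking expectations.
\end{definition}

A one-player game $D=\langle\A,\Theta,u\rangle$ is called a \emph{decision problem}. A strategy $\sigma\in\Delta(\A)$ has the \emph{utility vector} $u(\sigma)=(u(\sigma;\theta))_{\theta}\in\R^\Theta$. The \emph{ideal} of a state and the \emph{regret} of a strategy are
\begin{equation}
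M_\theta=\max_{a\in\A}u(a;\theta),\qquad r_\theta(\sigma)=M_\theta-u(\sigma;\theta).
\end{equation}
The vectors that the player can match or exceed form the set
\begin{equation}
V(D)=\{x\in\R^\Theta \mid x\le u(\sigma)\text{ for some }\sigma\in\Delta(\A)\}.
\end{equation}
A vector $x$ is \emph{strictly dominated in $D$} if some $\sigma$ satisfies $x_\theta<u(\sigma;\theta)$ for all $\theta$. A strategy is strictly dominated if its utility vector is. For a nonempty $B\subseteq\Theta$, the problem $D|_B$ is obtained by deleting the states outside $B$. The all-ones vector is denoted by $\one$.

\begin{definition}[Nested game]
Let $\us\in\mathcal{S}$, and let $I$ be a nonempty set of players. The nested game $G_I(\us)$ is played by the members of $I$, renumbered in their original order. They keep their action sets, the states are those of $G$, and the utilities are $U_i(\underline{a}_I,\us_{-I};\theta)$.
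\end{definition}

For $I=\{i\}$ this is a decision problem $G_i(\us)$. Its utility function is the effective utility matrix $\mathrm{EU}_i(a_i;\theta|\us)=U_i(a_i,\us_{-i};\theta)$ of \cite{Konczer}.

\subsection{The Extended Equilibrium and its relatives}

\begin{definition}[Extended Equilibrium \cite{Konczer}]
\label{def:EE}
A pair $(\us;\upi)\in\mathcal{S}\times\Delta(\Theta)^N$ is an Extended Equilibrium if the following holds in each problem $G_i(\us)$: the strategy $\sigma_i$ maximizes expected utility under $\pi_i$, and $\pi_i$ is supported on the states where $r_\theta(\sigma_i)$ is largest.
\end{definition}

\begin{definition}[$\alpha$-equilibrium]
Let $\alpha\in\R$. A strategy in a decision problem is \emph{$\alpha$-optimal} if it minimizes
\begin{equation}
\Lambda_\alpha(\sigma)=\max_{\theta\in\Theta}\big(\alpha M_\theta-u(\sigma;\theta)\big).
\end{equation}
The expression in parentheses is the \emph{loss} of $\sigma$ in state $\theta$. A state attaining the maximum is \emph{tight} for $\sigma$. We write $\E_\alpha(G)$ for the set of profiles $\us$ such that every $\sigma_i$ is $\alpha$-optimal in $G_i(\us)$.
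\end{definition}

Definition~\ref{def:EE} says that $(\sigma_i,\pi_i)$ is a saddle point of the expected regret in $G_i(\us)$. By the minimax theorem, $\E_1(G)$ is therefore the set of strategy profiles of Extended Equilibria. The set $\E_0(G)$ consists of the maximin equilibria \cite{AB,GV}.

\begin{example}[Generals and the weather]
In the battle of Section~\ref{sec:story}, let a win have utility $1$ and a defeat utility $0$. Let $p$ and $q$ be the probabilities that the Defender and the Attacker take the upper route. The Extended Equilibrium has $p=1-1/\sqrt2$ and $q=2-\sqrt2$ \cite{Konczer}. For $\alpha=0$, the Defender simply maximizes his utility in calm weather and the Attacker his utility in a storm. This gives $p=0$ and $q\le1/2$.
\end{example}

\subsection{Consistent solution concepts}

A \emph{solution concept} $f$ assigns to every game $G$ a set $f(G)\subseteq\mathcal{S}$ of \emph{recommended} profiles.

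\begin{definition}[Consistency]
A solution concept is \emph{consistent} if it satisfies the following axioms. Here $G$ ranges over all games, and $D,D'$ over decision problems.
\begin{itemize}
\item[(A1)] \textbf{Existence.} $f(G)\neq\emptyset$.
\item[(A2)] \textbf{Invariance.}
\begin{itemize}
\item[(a)] Renaming the states does not change $f(D)$.
\item[(b)] Replacing $u$ by $cu+c'$, for constants $c>0$ and $c'\in\R$, does not change $f(D)$.
\item[(c)] If $D$ and $D'$ have the same states, $V(D)=V(D')$ and $u(\sigma)=u'(\sigma')$, then $\sigma\in f(D)$ if and only if $\sigma'\in f(D')$.
\end{itemize}
\item[(A3)] \textbf{Dominance.} No convex combination of strategies in $f(D)$ is strictly dominated.
\item[(A4)] \textbf{Sure thing.} If $\Theta=B\cup B'$ with $B,B'$ nonempty, then $f(D|_B)\cap f(D|_{B'})\subseteq f(D)$.
\item[(A5)] \textbf{Nesting.} If $\us\in f(G)$, then $\us_I\in f(G_I(\us))$ for every nonempty set of players $I$.
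\end{itemize}
\end{definition}

\begin{remark}
Axiom (A2c) says that only consequences count, and that an action which an available strategy matches or beats in every state is redundant. By the separating hyperplane theorem, (A3) says that in each decision problem some prior makes all recommended strategies best responses. It does not relate the priors of different problems.
\end{remark}

\begin{remark}
Axiom (A4) is a version of the sure-thing principle \cite{Savage}, analogous to reinforcement in voting \cite{Young}. The sets $B$ and $B'$ may overlap. This is where the absence of a given prior enters: a state gains no weight by being listed twice, as in the column duplication axiom of \cite{Milnor,AH}. The axiom does not express caution, since the optimist who maximizes $\max_\theta u(\sigma;\theta)$ obeys it. Axiom (A5) is the reduced game property of Peleg and Tijs \cite{PT}.
\end{remark}

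\begin{lemma}
\label{lem:sound}
For every $\alpha\in\R$, the solution concept $\E_\alpha$ is consistent.
\end{lemma}

\begin{proof}
The function $\Lambda_\alpha$ is convex in $\sigma$ and jointly continuous in $(u,\sigma)$, so Kakutani's fixed point theorem gives (A1). Axiom (A2a) is clear. The substitution in (A2b) turns $\Lambda_\alpha$ into $c\Lambda_\alpha+(\alpha-1)c'$. Both $M$ and $\min\Lambda_\alpha$ are determined by $V(D)$, which gives (A2c). The minimizers of $\Lambda_\alpha$ form a convex set, and none of them is strictly dominated, which gives (A3). If $\Theta=B\cup B'$, then $\Lambda_\alpha$ is the maximum of the corresponding functions for $D|_B$ and $D|_{B'}$. A common minimizer of two functions minimizes their maximum, which gives (A4). Finally, passing to a nested game preserves the effective utility matrices of the remaining players, which gives (A5).
\end{proof}

\section{Classification of consistent solution concepts}

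\begin{theorem}[Classification]
\label{thm:classification}
A solution concept $f$ is consistent if and only if $f=\E_\alpha$ for some $\alpha\in\R$. The number $\alpha$ is unique.
\end{theorem}

Throughout this section, $f$ is a consistent solution concept. We first find an $\alpha$ with $f\subseteq\E_\alpha$, and then prove the reverse inclusion.

\subsection{The floor lemma}

The following lemma ties together the recommendations made in unrelated decision problems.

\begin{lemma}[Floor lemma]
\label{lem:floor}
Let $D^1,\dots,D^K$ be decision problems, and let $\sigma^k\in f(D^k)$. Let $T$ be the disjoint union of their state sets $\Theta^k$. For $t\in\Theta^k$, let $x_t$ be the utility of $\sigma^k$ in state $t$, and let $M_t$ be the ideal of $t$ in $D^k$. Define the \emph{floor} $\mu\in\R^T$ by
\begin{equation}
\mu_t=\min\{x_s \mid s\in T,\ M_s=M_t\}.
\end{equation}
Then there is a $k$ such that $\mu|_{\Theta^k}$ is not strictly dominated in $D^k$.
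\end{lemma}

\begin{proof}
Suppose that the floor is strictly dominated in every $D^k$. We will build a problem with two recommended actions whose even mixture is strictly dominated.

\medskip
\noindent\textbf{Three vectors.}
Choose $\varepsilon>0$ so that $y=\mu+\varepsilon\one$ is still strictly dominated in every $D^k$. Then so is $(x+y)/2$.

Let $m$ be a value taken by $M$, and put $T_m=\{t\mid M_t=m\}$. On $T_m$, the vector $y$ has a constant value $w_m$, which exceeds the minimum of $x$ on $T_m$. Choose a finite set $J_m$ with $|J_m|\ge2$ and a surjection $\kappa:J_m\to T_m$ such that the average of $x\circ\kappa$ over $J_m$ is less than $w_m$. This is done by giving a minimizer of $x$ on $T_m$ enough preimages. The average of $\frac12(x+y)\circ\kappa$ is then also less than $w_m$.

For a small enough $\delta>0$, the vector
\begin{equation}
\label{eq:z}
z=\tfrac12(x+y)+\delta\one
\end{equation}
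is strictly dominated in every $D^k$, and $z\circ\kappa$ has average less than $w_m$ on every $J_m$. Note that $x,y,z\le M$. Fix a number $\ell$ below all coordinates of $x,y,z$ and all utilities in the problems $D^k$. Take it so low that, for every $m$, the vector $(m,\ell,\dots,\ell)\in\R^{J_m}$ has average less than $w_m$.

\medskip
\noindent\textbf{Symmetric problems.}
Let $E^m$ be the decision problem on the states $J_m$ whose actions are the following utility vectors:
\begin{itemize}
\item the constant vector $y\circ\kappa=w_m\one$;
\item all coordinate permutations of $x\circ\kappa$, of $z\circ\kappa$, and of $(m,\ell,\dots,\ell)$.
\end{itemize}
Every state of $E^m$ has ideal $m$, and every action other than $w_m\one$ has average less than $w_m$.

By (A1), some strategy $\rho$ is recommended in $E^m$. By (A2a) and (A2c), every permutation of its utility vector is the utility vector of a recommended strategy. The uniform mixture over all permutations has a constant utility vector, whose value is the average utility of $\rho$. By (A3), this value is at least $w_m$. Hence $\rho$ plays $w_m\one$ with probability one, so this action is recommended in $E^m$.

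Call the problems $D^k$ and $E^m$ \emph{templates}. Take their state sets $J_C$ to be pairwise disjoint, with union $J$. Extend $\kappa$ to a map $J\to T$ by letting it be the identity on $T$. For every template $C$ we have, on $J_C$:
\begin{equation}
\label{eq:template}
\text{the ideals of $C$ are $M\circ\kappa$, \quad and \quad} x\circ\kappa,\ y\circ\kappa,\ z\circ\kappa\in V(C).
\end{equation}

\medskip
\noindent\textbf{Gluing.}
Let $e_j$, $j\in J$, be the standard basis of $(\mathbb{Z}/3\mathbb{Z})^J$, and put $\Omega=T\times(\mathbb{Z}/3\mathbb{Z})^J$. For a template $C$ and an element $g\in(\mathbb{Z}/3\mathbb{Z})^J$, define the \emph{block}
\begin{equation}
B(C,g)=\{(\kappa(j),\,g+e_j)\mid j\in J_C\}\subseteq\Omega .
\end{equation}
The listed points are distinct, so we identify the block with $J_C$. The blocks of the templates $D^k$ cover $\Omega$. So do the blocks of the templates $E^m$, because $\kappa$ maps $J_m$ onto $T_m$.

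Blocks with $(C,g)\ne(C',g')$ share at most one point. Indeed, two common points would give $g+e_j=g'+e_{j'}$ and $g+e_l=g'+e_{l'}$, with $j\neq l$ in $J_C$ and $j',l'\in J_{C'}$. Then $e_j-e_l=e_{j'}-e_{l'}$. Since $1\ne-1$ modulo $3$, this forces $j=j'$, and hence $C=C'$ and $g=g'$.

Let $D^*$ be the decision problem on $\Omega$ with the following actions:
\begin{itemize}
\item three actions $X,Y,Z$, with utilities $x_t,y_t,z_t$ in state $(t,g)$;
\item for each pair $(C,g)$ and each action $a$ of $C$, an action that pays as $a$ does on $B(C,g)$ and pays $\ell$ elsewhere.
\end{itemize}
We claim that $V(D^*|_{B(C,g)})=V(C)$. The restricted problem contains all actions of $C$. The restrictions of $X,Y,Z$ lie in $V(C)$ by \eqref{eq:template}. An action belonging to another block pays $\ell$ in all states of $B(C,g)$ except at most one, say $j$. There it pays at most $M_{\kappa(j)}$, by \eqref{eq:template} for its own template. All utilities of $C$ are at least $\ell$, so an action of $C$ that is best in state $j$ matches or beats it throughout $B(C,g)$. This proves the claim.

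By (A2a) and (A2c), the action $X$ is recommended on every block of every $D^k$, and $Y$ is recommended on every block of every $E^m$. Both families cover $\Omega$, so repeated use of (A4) gives $X,Y\in f(D^*)$. By \eqref{eq:z}, the action $Z$ strictly dominates their even mixture. This contradicts (A3).
\end{proof}

We will use the lemma in terms of regret. The regret $M_t-\mu_t$ of the floor is the largest regret that any $\sigma^k$ has in a state with ideal $M_t$.

\subsection{Bets}

A \emph{bet} with ideals $(m,m')$ and stakes $h,h'>0$ is a decision problem with two states and two actions, whose utility vectors are $(m-h,m')$ and $(m,m'-h')$. The regret pairs of its strategies fill the segment from $(h,0)$ to $(0,h')$. We will use the following observation.
\begin{itemize}
\item[($*$)] Suppose that a strategy in a bet has regrets $(s,s')$. If $\rho\ge s$, $\rho>0$ and $\rho'>s'$, then the vector with regrets $(\rho,\rho')$ is strictly dominated.
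\end{itemize}
If $s=0$, the strategy itself dominates that vector. If $s>0$, a nearby strategy with a slightly smaller first regret does.

Let $\Gamma(m,m')$ be the set of regret pairs of recommended strategies in all bets with ideals $(m,m')$. It does not contain $(0,0)$. By (A2a) and (A2b), for $c>0$,
\begin{equation}
\label{eq:Gamma}
(s,s')\in\Gamma(m,m')\iff(s',s)\in\Gamma(m',m),
\qquad
\Gamma(cm+c',cm'+c')=c\,\Gamma(m,m').
\end{equation}

\begin{lemma}[A constant exchange rate]
\label{lem:bets}
There is a $\beta\in\R$ such that $(r,r')\in\Gamma(m,m')$ whenever $r,r'>0$ and $r-\beta m=r'-\beta m'$.
\end{lemma}

\begin{proof}
\textbf{An acyclic relation.}
For points of $\R\times(0,\infty)$, write $(m,r)\prec(m',r')$ if some $(s,s')\in\Gamma(m,m')$ has $s>r$ and $s'<r'$. By \eqref{eq:Gamma}, this relation is preserved by the maps
\begin{equation}
\label{eq:affine}
(m,r)\mapsto(cm+c',\,cr),\qquad c>0.
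\end{equation}

Suppose that there is a cycle $(m_k,r_k)\prec(m_{k+1},r_{k+1})$, with indices taken modulo some $K\ge1$. Take the $K$ bets witnessing it, with recommended regrets $(s_k,s_k')$. Then $s_k'<r_{k+1}<s_{k+1}$. In the $k$th bet, the floor of this family has first regret at least $s_k>0$, and second regret at least $s_{k+1}>s_k'$. By ($*$), the floor is strictly dominated in every bet, contrary to Lemma~\ref{lem:floor}. So $\prec$ has no cycles. Excluding cycles of length one, and using \eqref{eq:Gamma}, we get in particular
\begin{equation}
\label{eq:equal}
(s,s')\in\Gamma(m,m)\implies s=s'.
\end{equation}

\medskip
\noindent\textbf{Comparing slopes.}
We claim that
\begin{equation}
\label{eq:slopes}
(s,s'),(t,t')\in\Gamma(0,1),\quad s>0,\quad t'>0
\quad\implies\quad s'-s\ge t'-t .
\end{equation}
Otherwise, pick $\gamma\neq0$ with $s'-s<\gamma<t'-t$. The conditions
\begin{equation}
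\max(0,s'-\gamma)<p<s,\qquad \max(t,-\gamma)<q<t'-\gamma
\end{equation}
define two nonempty open intervals. For $p$ and $q$ in these intervals, the numbers $p,\ p+\gamma,\ q,\ q+\gamma$ are positive, and
\begin{equation}
(0,p)\prec(1,p+\gamma),\qquad (1,q+\gamma)\prec(0,q).
\end{equation}
Put $\lambda=1+\gamma/p$, $\nu=1+\gamma/q$, and $W(\rho)=(\rho/\gamma,\rho)$ for $\rho>0$. Apply \eqref{eq:affine} with $c'=\rho/\gamma$, taking $c=\rho/p$ for the first relation and $c=\rho/q$ for the second. This gives
\begin{equation}
W(\rho)\prec W(\lambda\rho),\qquad W(\nu\rho)\prec W(\rho)\qquad\text{for all }\rho>0 .
\end{equation}
Both $\log\lambda$ and $\log\nu$ have the sign of $\gamma$, and both range over open intervals. We can therefore choose $p$ and $q$ so that $\lambda^j=\nu^l$ for some positive integers $j,l$. Then $j$ steps of the first kind, followed by $l$ steps of the second, form a cycle. This proves \eqref{eq:slopes}.

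\medskip
\noindent\textbf{Some recommended strategy is mixed.}
Suppose that no point of $\Gamma(0,1)$ has two positive coordinates. By \eqref{eq:slopes}, the set cannot contain both a point $(s,0)$ and a point $(0,t')$, so it lies on one axis. Thus, in bets with unequal ideals, $f$ always recommends the best action for the state with the higher ideal, or it always recommends the best action for the state with the lower ideal.

Let $Q_b$ be the following guessing problem. The player names one of the states $1,2$ and earns $1$ if she is right. In state $1$ she also receives a bonus $b\in\R$, whatever she names. This is a bet with ideals $(1+b,1)$. Naming state $1$ with probability $p$ gives the regrets $(1-p,p)$. By our supposition and \eqref{eq:equal}, there is a sign $e\in\{-1,1\}$ such that every recommended strategy satisfies
\begin{equation}
\label{eq:jump}
p=1\ \text{ if } eb>0,\qquad p=\tfrac12\ \text{ if } b=0,\qquad p=0\ \text{ if } eb<0 .
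\end{equation}

Now let a second player choose the bonus $b\in\{-1,1\}$. In both states, give her the utility $-\frac23eb$ if the first player names state $1$, and $\frac13eb$ otherwise. By (A1), this game has a recommended profile. Let $\bar b$ be its mean bonus. By (A5), the first player obeys \eqref{eq:jump} with $b=\bar b$, so $p\ne\frac13$. By (A5) and (A3), the second player maximizes $e\bar b\,(\frac13-p)$. If $p>\frac13$, then $e\bar b=-1$ and $p=0$. If $p<\frac13$, then $e\bar b=1$ and $p=1$. Both cases are contradictory.

\medskip
\noindent\textbf{The exchange rate.}
Hence some $(s_0,s_0')\in\Gamma(0,1)$ has two positive coordinates. Put $\beta=s_0'-s_0$. By \eqref{eq:slopes}, every $(s,s')\in\Gamma(0,1)$ satisfies
\begin{equation}
\label{eq:beta}
s>0\implies s'-s\ge\beta,\qquad s'>0\implies s'-s\le\beta .
\end{equation}
Let $m,m',r,r'$ be as in the statement. By \eqref{eq:Gamma}, we may assume that $m=m'$ or $(m,m')=(0,1)$. The bet with these ideals and stakes $2r,2r'$ has a recommended regret pair $(s,s')$, which lies on a strictly decreasing segment through $(r,r')$. If $m=m'$, then $r=r'$ and $s=s'$, so the two pairs coincide. If $(m,m')=(0,1)$, then $r'-r=\beta$. In this case $s>r$ would violate the first part of \eqref{eq:beta}, and $s<r$ would violate the second. So again $(s,s')=(r,r')$.
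\end{proof}

\subsection{The emergent adversary}

From now on, put $\alpha=1-\beta$. The loss of a strategy $\sigma$ in state $\theta$ is then $r_\theta(\sigma)-\beta M_\theta$.

\begin{lemma}[Recommendations are minimax]
\label{lem:upper}
For every game $G$, we have $f(G)\subseteq\E_\alpha(G)$.
\end{lemma}

\begin{proof}
By (A5), it suffices to treat a decision problem $D$. Suppose that $\sigma\in f(D)$ and $\Lambda_\alpha(\tau)<w<\Lambda_\alpha(\sigma)$ for some strategy $\tau$ and some $w\in\R$. Let $\eta$ be tight for $\sigma$, and put $\rho_\theta=w+\beta M_\theta$. Then
\begin{equation}
\rho_\theta>r_\theta(\tau)\ge0\quad\text{for all }\theta,\qquad r_\eta(\sigma)>\rho_\eta .
\end{equation}
For each $\theta$, Lemma~\ref{lem:bets} gives a bet with ideals $(M_\theta,M_\eta)$ and a recommended strategy with regrets $(\rho_\theta,\rho_\eta)$. Consider the family consisting of these bets and of $D$ with the strategy $\sigma$.

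At the ideal $M_\theta$, the regret of the floor is at least $\rho_\theta$. So $\tau$ strictly dominates the floor in $D$. At the ideal $M_\eta$, the regret of the floor is at least $r_\eta(\sigma)>\rho_\eta$. So, by ($*$), the floor is strictly dominated in each of the bets as well. This contradicts Lemma~\ref{lem:floor}.
\end{proof}

\subsection{No equilibrium can be discarded}

To force $f$ to recommend a given $\alpha$-equilibrium, we add players who alter the utilities whenever the original players depart from it. Altering utilities also moves the ideals, and the construction has to compensate for this.

Call a real function on a product of simplices \emph{elementary} if it is given by a finite formula built from coordinates and real constants, using sums, products, $\mathrm{ReLU}(x)=\max(0,x)$, and reciprocals of everywhere positive functions. Elementary functions are continuous, hence bounded. The maximum of finitely many of them is elementary.

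\begin{lemma}[Isolating a strategy]
\label{lem:isolate}
Let $\sigma$ be $\alpha$-optimal in $\langle\A,\Theta,u\rangle$. There are utility functions $u^\tau$, $\tau\in\Delta(\A)$, whose entries are elementary functions of $\tau$, such that $u^\sigma=u$ and no $\tau\neq\sigma$ is $\alpha$-optimal for $u^\tau$.
\end{lemma}

\begin{proof}
Let $x=u(\sigma)$ and $v=\Lambda_\alpha(\sigma)$. Fix $\varepsilon>0$, with $\varepsilon<v/2$ if $v>0$. Put $d=\sigma-\tau\in\R^\A$ and
\begin{equation}
\tilde u(a;\theta)=u(a;\theta)+\varepsilon\,\big(d(a)-d\cdot\sigma\big),\qquad
\tilde M_\theta=\max_a\tilde u(a;\theta).
\end{equation}
Then $|\tilde M_\theta-M_\theta|\le2\varepsilon$, and
\begin{equation}
\label{eq:tilt}
\tilde u(\sigma;\theta)=x_\theta,\qquad \tilde u(\tau;\theta)=u(\tau;\theta)-\varepsilon\|d\|_2^2 .
\end{equation}
In each of the three cases below, $u^\tau$ is elementary and equals $u$ when $d=0$. We check that $\tau$ is not $\alpha$-optimal when $d\ne0$.

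\medskip
\noindent\textbf{The case $\alpha\ne1$.} Put
\begin{equation}
u^\tau(a;\theta)=\tilde u(a;\theta)+\frac{\alpha}{1-\alpha}\,(\tilde M_\theta-M_\theta).
\end{equation}
Under $u^\tau$, the loss of any strategy $\rho$ in state $\theta$ is $\alpha M_\theta-\tilde u(\rho;\theta)$. By \eqref{eq:tilt}, the worst loss of $\sigma$ is $v$, while that of $\tau$ is at least $v+\varepsilon\|d\|_2^2$.

\medskip
\noindent\textbf{The case $\alpha=1$, $v=0$.} Put $u^\tau=\tilde u$. Here $u(\tau)\le M=x$, so $\sigma$ strictly dominates $\tau$ under $u^\tau$, by \eqref{eq:tilt}.

\medskip
\noindent\textbf{The case $\alpha=1$, $v>0$.} In the states that are not tight for $\sigma$ under $u$, leave $u$ unchanged. In a tight state we have $\tilde M_\theta-x_\theta\ge v-2\varepsilon>0$, and we put
\begin{equation}
u^\tau(a;\theta)=\frac{v}{\tilde M_\theta-x_\theta}\;\tilde u(a;\theta).
\end{equation}
All regrets of $\sigma$ are unchanged, so its worst regret is still $v$. Some tight state satisfies $u(\tau;\theta)\le x_\theta$, since otherwise a small step from $\sigma$ towards $\tau$ would lower the worst regret under $u$. In that state $\tilde u(\tau;\theta)<x_\theta$, so the regret of $\tau$ under $u^\tau$ exceeds $v$.
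\end{proof}

The next lemma is a variant of the arithmetic gadgets used in the complexity theory of Nash equilibria \cite{DGP,EY}. A \emph{register} is a player whose two actions are real numbers. Its \emph{value} in a mixed profile is its mean action.

\begin{lemma}[Players that compute]
\label{lem:registers}
Let $\phi_1,\dots,\phi_n$ be elementary functions of the profile $\ut\in\mathcal{S}$ of the original players. One can add finitely many players with state-independent utilities, among them $n$ designated registers, with the following property. In every profile in which all added players best respond, the $j$th designated register has the value $\phi_j(\ut)$.
\end{lemma}

\begin{proof}
Write each formula as a tree. Working up from the leaves, add two players for each node. One is a register with action $\zeta\in\{\zeta_-,\zeta_+\}$, where $\zeta_-<\zeta_+$. The other is a controller with action $\xi\in\{-1,1\}$. Their utilities are, respectively,
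\begin{equation}
\xi\zeta\qquad\text{and}\qquad \xi\,(F-H\zeta),
\end{equation}
where $F$ and $H$ depend only on the actions of original or previously added players.

Denote means by bars, and suppose that $\bar H>0$. Since the players randomize independently, the controller earns $\bar\xi(\bar F-\bar H\bar\zeta)$. If $\bar\zeta<\bar F/\bar H$, best responses require $\bar\xi=1$, and then $\bar\zeta=\zeta_+$. If $\bar\zeta>\bar F/\bar H$, they require $\bar\xi=-1$, and then $\bar\zeta=\zeta_-$. So $\bar\zeta$ is the point of $[\zeta_-,\zeta_+]$ nearest to $\bar F/\bar H$.

At a leaf, take $H=1$, and let $F$ be a constant or the indicator of an original player's action. At an inner node, let $\zeta_1$ and, if present, $\zeta_2$ be the actions of the registers of its children, which are distinct players. For a sum, a product, a reciprocal and a ReLU, take $(F,H)$ to be
\begin{equation}
(\zeta_1+\zeta_2,\,1),\qquad(\zeta_1\zeta_2,\,1),\qquad(1,\,\zeta_1),\qquad(\zeta_1,\,1),
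\end{equation}
respectively. Let $[\zeta_-,\zeta_+]$ contain the range of the function at the node, with $\zeta_-=0$ at a ReLU node. By induction, each register has the value of the function at its node.
\end{proof}

\begin{lemma}[Every $\alpha$-equilibrium is recommended]
\label{lem:lower}
For every game $G$, we have $\E_\alpha(G)\subseteq f(G)$.
\end{lemma}

\begin{proof}
Let $\us\in\E_\alpha(G)$. For each player $i$, apply Lemma~\ref{lem:isolate} to $\sigma_i$ in $G_i(\us)$ to obtain utility functions $u_i^{\tau_i}$. The functions
\begin{equation}
\phi_{i,a_i,\theta}(\ut)=u_i^{\tau_i}(a_i;\theta)-\mathrm{EU}_i(a_i;\theta|\ut)
\end{equation}
are elementary and vanish at $\ut=\us$. Add the players of Lemma~\ref{lem:registers} for these functions, and let $\zeta_{i,a_i,\theta}$ be the actions of the designated registers. Give each original player $i$ the utility
\begin{equation}
U_i(\underline{a};\theta)+\zeta_{i,a_i,\theta}.
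\end{equation}

By (A1), the enlarged game has a recommended profile. By Lemma~\ref{lem:upper}, this profile is an $\alpha$-equilibrium. Let $\ut$ be its restriction to the original players. The added players have state-independent utilities, so they best respond, and the designated registers have the values $\phi_{i,a_i,\theta}(\ut)$. The effective utility matrix of player $i$ is therefore $u_i^{\tau_i}$. Her strategy $\tau_i$ is $\alpha$-optimal for this matrix, so $\tau_i=\sigma_i$ by Lemma~\ref{lem:isolate}.

Thus $\ut=\us$, and all designated registers have the value zero. The nested game of the original players is then exactly $G$, and (A5) gives $\us\in f(G)$.
\end{proof}

We can now assemble the classification.

\begin{proof}[Proof of Theorem~\ref{thm:classification}]
Every $\E_\alpha$ is consistent by Lemma~\ref{lem:sound}. A consistent $f$ equals some $\E_\alpha$ by Lemmas~\ref{lem:upper} and~\ref{lem:lower}. In a bet with ideals $(0,1)$ and both stakes larger than $|1-\alpha|$, the only $\alpha$-optimal strategy has regrets with $r'-r=1-\alpha$. So different values of $\alpha$ give different solution concepts.
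\end{proof}

\section{No Fictional Faith singles out regret}

Our solution concepts recommend strategies only, whereas an Extended Equilibrium also contains priors. We read a player's prior from the offers that she is willing to turn down.

\begin{definition}[Revealed prior]
\label{def:revealed}
Let $\sigma\in f(D)$. The strategy $\sigma$ \emph{reveals} the prior $\pi\in\Delta(\Theta)$ if:
\begin{itemize}
\item[(i)] $\sigma$ maximizes expected utility under $\pi$;
\item[(ii)] for every vector $y\le M$ with $\pi\cdot y\le\pi\cdot u(\sigma)$, the strategy $\sigma$ is still recommended after an action with utility vector $y$ is added to $D$.
\end{itemize}
\end{definition}

The restriction $y\le M$ keeps fixed what can be achieved in each state. We now turn the conclusion of Konczer's theorem into an axiom.

\begin{itemize}
\item[(A6)] \textbf{No Fictional Faith.} If a recommended strategy in a decision problem reveals a prior concentrated on one state, then some action of that problem is best in every state.
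\end{itemize}

\begin{theorem}[Characterization of the Extended Equilibrium]
\label{thm:main}
Exactly one solution concept satisfies (A1)--(A6), namely $f=\E_1$. For this concept, $(\us;\upi)$ is an Extended Equilibrium of $G$ if and only if $\us\in f(G)$ and each $\sigma_i$ reveals $\pi_i$ in $G_i(\us)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:classification}, only the concepts $\E_\alpha$ need to be examined.

\medskip
\noindent\textbf{The revealed priors.}
Let $\sigma$ be $\alpha$-optimal in $D$, and let $\pi$ satisfy condition (i) of Definition~\ref{def:revealed}. Suppose first that $\pi$ is supported on tight states. Adding an action as in (ii) leaves $M$ unchanged, and every strategy $\tau$ of the enlarged problem satisfies
\begin{equation}
\Lambda_\alpha(\tau)\ge\pi\cdot(\alpha M-u(\tau))\ge\pi\cdot(\alpha M-u(\sigma))=\Lambda_\alpha(\sigma).
\end{equation}
So $\sigma$ reveals $\pi$.

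Suppose next that $\alpha=1$ and that $\pi$ gives positive weight to a state which is not tight. Then $w=\pi\cdot r(\sigma)$ satisfies $0\le w<\Lambda_1(\sigma)$. The vector $y=M-w\one$ is allowed in (ii), and its worst regret is $w$. Once it is added, $\sigma$ is no longer recommended, so $\pi$ is not revealed.

Thus, for $\alpha=1$, the revealed priors are exactly those of Definition~\ref{def:EE}. This proves the second assertion.

\medskip
\noindent\textbf{$\E_1$ satisfies (A6).}
This is the argument of \cite{Konczer}. If a revealed prior is concentrated on $\eta$, then $r_\eta(\sigma)=0$ and $\eta$ is tight. Hence all regrets of $\sigma$ vanish, and every action in its support is best in every state.

\medskip
\noindent\textbf{No other $\E_\alpha$ does.}
Let $\alpha\ne1$, and take the guessing problem $Q_b$ from the proof of Lemma~\ref{lem:bets} with $b=2/(\alpha-1)$. Naming state $1$ with probability $p$ gives the loss $\alpha+2-p$ in state $1$ and $\alpha-1+p$ in state $2$. The first is always the larger. So $p=1$ is recommended and state $1$ is tight. By the first step, this strategy reveals the prior concentrated on state $1$. But neither action is best in both states.
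\end{proof}

\begin{remark}[Other ways to single out regret]
In Theorem~\ref{thm:main}, (A6) can be replaced by either of the following conditions on decision problems:
\begin{itemize}
\item[(A6$'$)] If some action is best in every state, then so is every recommended strategy.
\item[(A6$''$)] Adding a constant to all utilities in one state does not change the recommendations.
\end{itemize}
Both hold for $\E_1$. For $\alpha\neq1$, take $Q_b$ as in the last step of the proof. Adding an action with utility vector $M$ refutes (A6$'$), and comparing $Q_b$ with $Q_0$ refutes (A6$''$).

For any solution concept, (A6$'$) implies (A6). Indeed, if $\sigma$ reveals a prior concentrated on one state, then $y=M$ is allowed in (ii), and (A6$'$) forces $u(\sigma)=M$.
\end{remark}

\begin{example}[No axiom can be omitted]
For each axiom we give a solution concept other than $\E_1$ that satisfies all the remaining ones. The concept $\E_0$ does this for (A6), and the example for (A5) is the harsh regret of Section~\ref{sec:relation}.

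For the other axioms we specify a rule for decision problems. In a game, we recommend $\us$ when every $\sigma_i$ is recommended in $G_i(\us)$, so (A5) holds automatically. Every rule below satisfies (A6$'$), hence (A6).
\begin{itemize}
\item \emph{Without (A1).} Recommend the strategies with $u(\sigma)=M$, if there are any.
\item \emph{Without one part of (A2).} Minimize $\max_\theta w_\theta r_\theta(\sigma)$. To drop (a), let $w_\theta$ be a positive, nonconstant function of the name of the state. To drop (b), let $w_\theta=\exp(M_\theta)$. To drop (c), let $w_\theta=M_\theta-\min_au(a;\theta)$. The other axioms follow as in Lemma~\ref{lem:sound}, using that $w_\theta>0$ whenever $r_\theta(\sigma)>0$.
\item \emph{Without (A3).} Recommend every strategy that minimizes $\max_\theta w_\theta r_\theta(\sigma)$ for some $w\in\{1,2\}^\Theta$. This concept contains $\E_1$, so (A1) holds. For (A4), combine the two weight vectors by taking the larger weight on $B\cap B'$. No recommended strategy is strictly dominated, so the convex combinations in (A3) are essential.
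\item \emph{Without (A4).} Maximize the average utility over the states (Laplace's rule). This rule obeys (A4) for disjoint $B$ and $B'$, so the overlap is essential.
\end{itemize}
Each of these rules differs from $\E_1$ on a suitable bet.
\end{example}

\section{Relation to other frameworks}
\label{sec:relation}

\paragraph{Decisions under ignorance:}
Milnor \cite{Milnor} derives minimax regret from an ordering of the actions that is continuous, favours mixtures, ignores constants added to a state, and is unaffected by new actions that leave the ideals unchanged, together with symmetry, dominance and column duplication. Hayashi \cite{Hayashi} and Stoye \cite{Stoye} work with choice correspondences, but retain versions of menu independence, continuity and ambiguity aversion. Their theorems are not special cases of ours, because their domains and axioms differ. Our axiom (A3) is a weakening of the dominance and convexity postulates of Chernoff \cite{Chernoff}.

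The floor lemma also gives a purely one-player statement. Suppose that a rule for decision problems satisfies (A1), (A2a), (A2c), (A3), (A4) and (A6$''$). The proof of Lemma~\ref{lem:floor} uses only the first five of these. By the last one, all ideals can be moved to zero. The lemma with $K=1$ then says that every recommended strategy minimizes the worst regret.

\paragraph{Adjustable regret:}
The criterion $\Lambda_\alpha$ itself is not new. Lan \cite{Lan} proposed and axiomatized it for single-agent robust optimization, and it is used in robust auction design \cite{ABB}. Theorem~\ref{thm:classification} shows that the equilibria built on this criterion exhaust the consistent solution concepts for games.

\paragraph{Axioms for equilibrium, and refinements:}
For games with one state, the conclusion of Lemma~\ref{lem:lower} is due to Norde, Potters, Reijnierse and Vermeulen \cite{NPRV}, building on \cite{PT}. Brandl and Brandt \cite{BB} characterize Nash equilibrium for a fixed number of players. Their consistency axiom concerns a coin toss between two games, whereas (A4) concerns an alternative with no probabilities attached. Related characterizations have been given for correlated equilibrium \cite{Brandl} and for Berk--Nash equilibrium \cite{Whitmeyer}.

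As with Nash equilibrium, consistency rules out every proper refinement. It even prevents the exclusion of weakly dominated actions. Consider the problem with utility vectors $(1,0,1)$, $(0,1,1)$ and $(1,0,0)$. The even mixture of the last two is $\alpha$-optimal for every $\alpha$, so every consistent concept recommends it, although the first action weakly dominates the third.

\paragraph{Bayesian games:}
It is shown in \cite{Konczer} that the Extended Equilibrium of the two generals cannot come from a common prior. The same phenomenon occurs for every consistent concept. Let two players make separate bets on the same two states, with ideals $(0,0)$ and stakes $(1,1)$ and $(2,1)$ respectively. For every $\alpha$, both players use both actions. The first is indifferent only under the prior $(\frac12,\frac12)$, and the second only under $(\frac13,\frac23)$. So no solution concept that always recommends Bayesian equilibria with a common prior satisfies (A1)--(A5), even if the prior may depend on the game.

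\paragraph{Harsh regret:}
Konczer also considers a ``harsh'' regret, in which the ideal of player $i$ is replaced by the expectation of $\max_{c_i}U_i(c_i,\underline{a}_{-i};\theta)$ over the actions of the others. He rejects it on grounds of consistency in nested dilemmas \cite{Konczer}. Theorem~\ref{thm:main} locates the failure exactly.

The equilibrium concept based on harsh regret satisfies (A1) by Kakutani's theorem. It agrees with $\E_1$ on decision problems, so it satisfies (A2)--(A4) and (A6). In the game of the generals, the Defender's harsh ideal is $1$ in both states, and his two routes have utility vectors $(q,q)$ and $(1-q,1)$. For $q=2-\sqrt2>\frac12$, his only harsh best response is the upper route, whereas he mixes in the Extended Equilibrium. The harsh concept therefore differs from $\E_1$, and it violates (A5) alone.

\section{Conclusion}

Five consistency axioms force every player in a game with uncertainty to behave as if a personal adversary chose the state. They determine the objective of this adversary up to one real number, and they require every resulting equilibrium to be accepted. For all values of that number but one, a bonus that the player cannot influence can make her act as if she knew the state. The remaining value gives the Extended Equilibrium with its subjective priors.

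The proofs use games of unbounded finite size: the floor lemma needs many states, and Lemma~\ref{lem:lower} needs many players. We have not determined what happens when these numbers are bounded, or when players have private information about the state.

\end{document}
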